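# Poisson Hierarchical Indian Buffet Processes Drawn Counts First, With a Short Proof of the Posterior Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of James, Lee and Pandey that describes the posterior distribution of the Poisson Hierarchical Indian Buffet Process (PHIBP). We generate the counts first and the abundance rates afterwards, and check that this reversed scheme has the same joint Laplace functional as the model. The check consists of a one-line identity for Laplace exponents, used once at each level of the hierarchy. The posterior is then read off by Bayes' rule on a countable set. The exact sampling theorem for the marginal comes from the same calculation. The Gibbs partition law and the decomposition of the local rates, which are inputs to the original proof, become corollaries.

## 1. Introduction

Sparse counts collected in several related groups call for models in which the groups share an unbounded catalog of species. The PHIBP of James, Lee and Pandey [10] does this with two levels of completely random measures (CRMs), followed by Poisson sampling. Their main result, Theorem 4.1 of [10], gives the joint posterior of all the random measures. Its companion, Theorem 3.1 of [10], gives an exact sampler for the data. We prove both in full, under the same theorem numbers.

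The proof in [10] draws on four bodies of earlier work:

- the marginal and posterior calculus for multivariate Indian buffet processes [7, Section 5], applied to each group, to a species allocation process, and to the whole hierarchy;
- the Lévy measure of a subordinated process [17, Theorem 30.1];
- finite Gibbs partitions [14, 16];
- the decomposition of the posterior total mass of a CRM [6, 11].

The earlier manuscript [9] gives a posterior of the same shape for general spike and slab entries. It builds on a decomposition at each of the two levels, both taken from [7]. Single-level posteriors can also be derived by marking and thinning Poisson processes [2]. A level-by-level argument needs such a theorem for an atomic base measure, and must then join the two conditionings. Pandey and Dukkipati [15] proceed level by level to obtain the marginal sampler when the groups have a common Lévy density and one sample each. James [8] develops coupled compound Poisson representations from [10].

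The proof below uses none of these results. Its only tool beyond elementary probability is uniqueness of Laplace transforms. Integrating out Poisson counts produces an argument of the form $u+\gamma(1-z)$. A Laplace exponent maps such an expression to another of the same form, and so does summing over groups. Passing up the hierarchy is therefore a substitution, and it takes the place of the single-level posterior theorems.

The ingredients have precedents. The joint law (2.3) of a jump and its count comes from Pitman's discretization of a subordinator [16], and all the component distributions are those of [10]. The composed Laplace exponent of a CRM hierarchy is standard in subordination; see [3, Theorem 2.3]. The method is closest to the backbone decomposition of branching processes, due to Evans and O'Connell [5], Duquesne and Winkel [4], and Berestycki, Kyprianou and Murillo-Salas [1]. The proof of [1, Theorem 2] builds mass around a discrete skeleton and verifies a joint Laplace functional. Our identity (3.1) is a one-generation analogue of the identity used there. The contribution here is to show that this device gives the whole PHIBP posterior.

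Section 2 fixes the model, Section 3 gives the reversed construction, and Section 4 describes the posterior. The proofs are in Appendix A, and the first three make up the complete argument. We write $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$, and $\mu(f)=\int f\,d\mu$.

## 2. A Hierarchical Model for Grouped Counts

### 2.1. Two Levels of Rates

Let $F_0$ be a non-atomic probability measure on a Polish space $\Omega$. Let $\tau_0,\dots,\tau_J$ be Lévy densities on $(0,\infty)$ with $0<\int\min(s,1)\tau_j(s)\,ds<\infty$. Their Laplace exponents are
$$\psi_j(u)=\int_0^\infty(1-e^{-us})\tau_j(s)\,ds .$$

A *test function* is a bounded nonnegative Borel function. Let $\mu$ be a finite measure, possibly with atoms, and let $\tau$ have exponent $\psi$. The laws $B\sim\mathrm{CRM}(\tau,\mu)$ and $Z\sim\mathrm{PoiP}(\mu)$, the Poisson process, are specified by
$$\mathbb E\,e^{-B(f)}=e^{-\mu(\psi(f))},\qquad \mathbb E\,e^{-Z(f)}=e^{-\mu(1-e^{-f})}\tag{2.1}$$
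for test functions $f$, where $\psi(f)=\psi\circ f$; see [13].

Group $j\in[J]$ has $M_j\ge1$ samples, with weights $\gamma_{i,j}>0$ for $i\in[M_j]$. The PHIBP is
$$B_0\sim\mathrm{CRM}(\tau_0,F_0),\qquad B_j\mid B_0\overset{ind}\sim\mathrm{CRM}(\tau_j,B_0),\qquad Z_j^{(i)}\mid \mathbf B\overset{ind}\sim\mathrm{PoiP}(\gamma_{i,j}B_j),\tag{2.2}$$
where $\mathbf B=(B_0,\dots,B_J)$. The data are $\mathbf Z=(Z_j^{(i)})_{i,j}$, and the *sum process* is $(\sum_iZ_j^{(i)})_{j}$. As in [10], the atoms of $B_0$ are called species. The jumps that make up the mass of $B_j$ at a species are called its operational taxonomic units (OTUs).

**Remark 2.1.** The Laplace transform determines a probability law on $[0,\infty)^d$ [12, Chapter 5]. Taking simple test functions, it follows that the values $\mathbb E\exp\{-\sum_a\xi_a(f_a)\}$ determine the joint law of finitely many finite random measures $\xi_a$.

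### 2.2. The Component Distributions

For $j\in[J]$ set
$$\gamma_j=\sum_{i=1}^{M_j}\gamma_{i,j},\qquad p_{i,j}=\gamma_{i,j}/\gamma_j,\qquad \kappa_j=\psi_j(\gamma_j).$$
At the top level set
$$\gamma_0=\sum_{j=1}^J\kappa_j,\qquad q_j=\kappa_j/\gamma_0,\qquad \kappa_0=\psi_0(\gamma_0).$$
These constants are positive and finite, and $\mathbf p_j=(p_{i,j})_i$ and $\mathbf q=(q_j)_j$ are probability vectors. The following definitions apply to every $j\in\{0,\dots,J\}$.

1. **Tilted Lévy density.** Put $\hat\tau_j(s)=e^{-\gamma_js}\tau_j(s)$. Its exponent is $\hat\psi_j(u)=\psi_j(u+\gamma_j)-\kappa_j$.

2. **Tilted mass.** Let $\sigma_j(\lambda)$ have Laplace transform $e^{-\lambda\psi_j(u)}$. Then
$$\hat\eta_j(dt\mid\lambda)=e^{\lambda\kappa_j-\gamma_jt}\,\mathbb P(\sigma_j(\lambda)\in dt)$$
is a probability law with Laplace transform $e^{-\lambda\hat\psi_j(u)}$.

3. **A rate and its count.** For $s>0$ and $c=1,2,\dots$, put
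$$\pi_j(ds,c)=\frac{(\gamma_js)^c\,e^{-\gamma_js}\,\tau_j(s)\,ds}{\kappa_j\,c!}.\tag{2.3}$$
Summing over $c$ gives $(1-e^{-\gamma_js})\tau_j(s)\,ds/\kappa_j$, so $\pi_j$ is a probability law. It factors as $m_j(c)\,h_j(s\mid c)\,ds$, where
$$m_j(c)=\frac{\gamma_j^c\,\psi_j^{(c)}(\gamma_j)}{\kappa_j\,c!},\qquad h_j(s\mid c)=\frac{s^ce^{-\gamma_js}\tau_j(s)}{\psi_j^{(c)}(\gamma_j)},$$
and $\psi_j^{(c)}(\gamma_j)=\int_0^\infty s^ce^{-\gamma_js}\tau_j(s)\,ds$.

**Remark 2.2.** In [10], $m_j$ is the mixed truncated Poisson law $\mathrm{MtP}(\tau_j,\gamma_j)$. Our $\psi_0,\hat\tau_0,\hat\tau_j$ are written $\Psi_0,\tau_{0,J},\tau_j^{(M_j)}$ there, and the measures $\hat B_0,\hat B_j$ below are $B_{0,J},B_{j,M_j}$. If $\sigma_j(\lambda)$ has a density, then $\hat\eta_j$ has the density called $\eta_j^{[0]}$ there. We do not need this density to exist.

## 3. The Counts-First Construction

### 3.1. A Property of Laplace Exponents

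**Proposition 3.1.** *Let $j\in\{0,\dots,J\}$, $u\ge0$ and $z\in[0,1]$. Put $G_j(u,z)=\mathbb E[e^{-uS}z^C]$, where $(S,C)\sim\pi_j$. Then*
$$\psi_j\big(u+\gamma_j(1-z)\big)=\hat\psi_j(u)+\kappa_j\big(1-G_j(u,z)\big).\tag{3.1}$$

### 3.2. Structure of the Construction

Make the following draws in order. Each stated law is the conditional law given all earlier draws.

**Step 1. Species and OTU counts.** Draw $\varphi\sim\mathrm{Poisson}(\kappa_0)$. For each $l\in[\varphi]$ draw
$$\tilde Y_l\sim F_0,\qquad \tilde X_l\sim m_0,\qquad (X_{j,l})_{j\in[J]}\sim\mathrm{Multi}(\tilde X_l;\mathbf q),$$
and then $\tilde C_{j,k,l}\sim m_j$ for $j\in[J]$ and $k\in[X_{j,l}]$.

**Step 2. Allocation to samples.** Draw $(\tilde C^{(i)}_{j,k,l})_{i\in[M_j]}\sim\mathrm{Multi}(\tilde C_{j,k,l};\mathbf p_j)$.

**Step 3. Rates of observed species.** Draw
$$H_l\sim h_0(\cdot\mid\tilde X_l),\qquad S_{j,k,l}\sim h_j(\cdot\mid\tilde C_{j,k,l}),\qquad \hat\sigma_{j,l}\sim\hat\eta_j(\cdot\mid H_l).$$

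**Step 4. Unseen species.** Draw $\hat B_0\sim\mathrm{CRM}(\hat\tau_0,F_0)$, and then $\hat B_j\sim\mathrm{CRM}(\hat\tau_j,\hat B_0)$ for $j\in[J]$.

Write $N_{j,l}=\sum_k\tilde C_{j,k,l}$ and $N^{(i)}_{j,l}=\sum_k\tilde C^{(i)}_{j,k,l}$. Define $(\mathbf B^*,\mathbf Z^*)$ by
$$
\begin{gathered}
Z_j^{*(i)}=\sum_{l=1}^\varphi N^{(i)}_{j,l}\,\delta_{\tilde Y_l},\qquad B_0^*=\hat B_0+\sum_{l=1}^\varphi H_l\,\delta_{\tilde Y_l},\\
B_j^*=\hat B_j+\sum_{l=1}^\varphi\Big[\hat\sigma_{j,l}+\sum_{k=1}^{X_{j,l}}S_{j,k,l}\Big]\delta_{\tilde Y_l}.
\end{gathered}\tag{3.2}
$$

The *configuration* of species $l$ is $K_l=\big(X_{j,l},(\tilde C_{j,k,l})_{k\in[X_{j,l}]}\big)_{j\in[J]}$. It takes countably many values $\mathbf k=(x_j,(c_{j,k})_k)_j$. By Step 1 its probability mass function is
$$w(\mathbf k)=m_0(x)\,x!\prod_{j=1}^J\frac{q_j^{x_j}}{x_j!}\prod_{k=1}^{x_j}m_j(c_{j,k}),\qquad x=\sum_{j=1}^Jx_j\ge1.\tag{3.3}$$

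### 3.3. Exact sampling of the joint distribution

**Theorem 3.1.** *Let $(\mathbf B,\mathbf Z)$ follow the PHIBP (2.2).*

1. *$(\mathbf B,\mathbf Z)\overset d=(\mathbf B^*,\mathbf Z^*)$.*
2. *In particular, Steps 1 and 2 sample $\mathbf Z$ exactly, and the sum process has the law of $\big(\sum_{l=1}^\varphi N_{j,l}\delta_{\tilde Y_l}\big)_{j\in[J]}$.*
3. *Given Step 1, the vectors $(N^{(i)}_{j,l})_{i\in[M_j]}$ are independent, with laws $\mathrm{Multi}(N_{j,l};\mathbf p_j)$.*

Items 2 and 3, with the laws listed in Step 1, are Theorem 3.1 of [10].

## 4. Posterior distribution

### 4.1. Description of the posterior

In the construction, the rates are drawn after the data. Conditioning on the data therefore affects only the discrete Steps 1 and 2. The items below are numbered as in [10].

**Theorem 4.1** (James, Lee and Pandey [10]). *Suppose the data contain the distinct species $\tilde Y_1,\dots,\tilde Y_r$, with counts $n^{(i)}_{j,l}=Z_j^{(i)}(\{\tilde Y_l\})$ and totals $n_{j,l}=\sum_in^{(i)}_{j,l}$. Given $\mathbf Z$, or given only the sum process, the following description holds.*

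1. *The measures $B_0$ and $B_j$, $j\in[J]$, are jointly distributed as*
$$\hat B_0+\sum_{l=1}^rH_l\delta_{\tilde Y_l}\qquad\text{and}\qquad \hat B_j+\sum_{l=1}^r\Big[\hat\sigma_{j,l}+\sum_{k=1}^{X_{j,l}}S_{j,k,l}\Big]\delta_{\tilde Y_l}.\tag{4.1}$$
*Here $\hat B_0\sim\mathrm{CRM}(\hat\tau_0,F_0)$ and $\hat B_j\mid\hat B_0\overset{ind}\sim\mathrm{CRM}(\hat\tau_j,\hat B_0)$, independently of all the variables below.*

2. *Given all the $K_l$, $H_l$ and $S_{j,k,l}$, the $\hat\sigma_{j,l}$ are independent with laws $\hat\eta_j(\cdot\mid H_l)$.*

3. *Given all the $K_l$ and $H_l$, the $S_{j,k,l}$ are independent with densities $h_j(\cdot\mid\tilde C_{j,k,l})$.*

4. *Given the sum process and the $K_l$, the vectors $(\tilde C^{(i)}_{j,k,l})_i$ are independent $\mathrm{Multi}(\tilde C_{j,k,l};\mathbf p_j)$. Given $\mathbf Z$ and the $K_l$, they have this law conditioned on $\sum_k\tilde C^{(i)}_{j,k,l}=n^{(i)}_{j,l}$ for all $i,j,l$. In both cases they are conditionally independent of the rates.*

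5. *Given the $K_l$, the $H_l$ are independent with densities $h_0(\cdot\mid\tilde X_l)$, where $\tilde X_l=\sum_jX_{j,l}$.*

6. *The configurations $K_1,\dots,K_r$ are independent, and $K_l$ has mass function proportional to*
$$w(\mathbf k)\prod_{j=1}^J\mathbb I\Big\{\sum_{k=1}^{x_j}c_{j,k}=n_{j,l}\Big\}.\tag{4.2}$$
*In particular, $X_{j,l}=0$ exactly when $n_{j,l}=0$.*

**Remark 4.1.** Item 4 in [10] states the unconstrained multinomial law. It should be read given the sum process, which is the conditioning adopted in Section 4 of that paper. Given all of $\mathbf Z$ the constraint is needed: if $n_{j,l}=1$, the data determine the vector. The distinction has no effect on (4.1).

### 4.2. Interpretation of the latent variables

Theorems 3.1 and 4.1 are identities in law. Their latent variables also have the meaning given to them in [10]. There, given $B_0$, the jumps of $B_j$ and their locations form a Poisson random measure with mean $\tau_j(s)\,ds\,B_0(dy)$. A jump of size $s$ contributes an independent $\mathrm{Poisson}(\gamma_{i,j}s)$ count to sample $i$. Call a jump *observed* if one of its counts is positive.

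**Proposition 4.1.** *In this realization of the model, list the observed species $\tilde Y_l$, $l\in[\varphi]$, in uniformly random order. Do the same for the observed jumps within each species and group. Define:*

1. *$H_l=B_0(\{\tilde Y_l\})$;*
2. *$X_{j,l}$ as the number of observed jumps of $B_j$ at $\tilde Y_l$, with sizes $S_{j,k,l}$ and counts $\tilde C^{(i)}_{j,k,l}$;*
3. *$\hat\sigma_{j,l}$ as the sum of the unobserved jumps of $B_j$ at $\tilde Y_l$;*
4. *$\hat B_0,\dots,\hat B_J$ as the restrictions of $B_0,\dots,B_J$ to $\Omega\setminus\{\tilde Y_1,\dots,\tilde Y_\varphi\}$.*

*These variables have the joint law given by Steps 1–4.*

### 4.3. Gibbs partitions and local rates

The next two laws appear in Propositions 4.1 and 4.2 of [10], where they are obtained from earlier literature on the way to the posterior theorem. Here they follow from it.

**Corollary 4.1.** *Given the data and $H_l=\lambda$, the OTU counts and local rates of species $l$ are independent across groups. Moreover:*

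1. *The probability that $X_{j,l}=x$ and $(\tilde C_{j,k,l})_k=(c_1,\dots,c_x)$, where $\sum_kc_k=n_{j,l}$, is proportional to*
$$\frac{\lambda^x}{x!}\prod_{k=1}^x\frac{\psi_j^{(c_k)}(\gamma_j)}{c_k!}.$$
2. *The local rate $\tilde\sigma_{j,l}=\hat\sigma_{j,l}+\sum_kS_{j,k,l}$ has law proportional to $t^{n_{j,l}}e^{-\gamma_jt}\,\mathbb P(\sigma_j(\lambda)\in dt)$.*

## Appendix A. Proofs and discussions

### A.1. Results in Section 3

**Proof of Proposition 3.1.** Summing the exponential series in (2.3) gives
$$\kappa_jG_j(u,z)=\int_0^\infty e^{-(u+\gamma_j)s}\big(e^{\gamma_jzs}-1\big)\tau_j(s)\,ds=\psi_j(u+\gamma_j)-\psi_j\big(u+\gamma_j(1-z)\big).$$
Now use $\psi_j(u+\gamma_j)=\hat\psi_j(u)+\kappa_j$. ∎

**Proof of Theorem 3.1.** Fix test functions $f_j$ and $g_{i,j}$. Let
$$W=\sum_{j=0}^JB_j(f_j)+\sum_{j=1}^J\sum_{i=1}^{M_j}Z_j^{(i)}(g_{i,j}),$$
and let $W^*$ be the same expression in $(\mathbf B^*,\mathbf Z^*)$. By Remark 2.1, item 1 follows once $\mathbb Ee^{-W}=\mathbb Ee^{-W^*}$. Define functions on $\Omega$ by
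$$z_j=\sum_{i=1}^{M_j}p_{i,j}e^{-g_{i,j}}\quad(j\in[J]),\qquad u_0=f_0+\sum_{j=1}^J\hat\psi_j(f_j),\qquad z_0=\sum_{j=1}^Jq_jG_j(f_j,z_j).$$
Then $u_0$ is a test function, and $z_0,\dots,z_J$ take values in $[0,1]$.

*The model.* Integrate out $\mathbf Z$, then $B_1,\dots,B_J$, then $B_0$, each time by (2.1). Using (3.1) in the third and fourth lines,
$$
\begin{aligned}
\mathbb Ee^{-W}&=\mathbb E\exp\Big\{-B_0(f_0)-\sum_{j=1}^JB_j\big(f_j+\gamma_j(1-z_j)\big)\Big\}\\
&=\mathbb E\exp\Big\{-B_0\Big(f_0+\sum_{j=1}^J\psi_j\big(f_j+\gamma_j(1-z_j)\big)\Big)\Big\}\\
&=\mathbb E\exp\big\{-B_0\big(u_0+\gamma_0(1-z_0)\big)\big\}\\
&=\exp\big\{-F_0(\hat\psi_0(u_0))\big\}\,\exp\big\{-\kappa_0\big[1-F_0(G_0(u_0,z_0))\big]\big\}.
\end{aligned}\tag{A.1}
$$

*The construction.* By (3.2), $W^*$ is the sum of the independent terms $\sum_{j=0}^J\hat B_j(f_j)$ and $\sum_{l=1}^\varphi W_l$, where
$$W_l=H_lf_0+\sum_{j=1}^J\hat\sigma_{j,l}f_j+\sum_{j=1}^J\sum_{k=1}^{X_{j,l}}\Big[S_{j,k,l}f_j+\sum_i\tilde C^{(i)}_{j,k,l}\,g_{i,j}\Big]$$
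and all functions are evaluated at $\tilde Y_l$. By (2.1), the first term contributes $\mathbb Ee^{-\hat B_0(u_0)}$, which is the first factor in (A.1).

For the second term, condition on $\tilde Y_l$, $H_l$ and $(X_{j,l})_j$. The summands of $W_l$ are then independent. The term $\hat\sigma_{j,l}f_j$ contributes $e^{-H_l\hat\psi_j(f_j)}$. By the multinomial theorem, each square bracket contributes $\mathbb E[e^{-Sf_j}z_j^{C}]=G_j(f_j,z_j)$, with $(S,C)\sim\pi_j$. Hence
$$
\begin{aligned}
\mathbb E\big[e^{-W_l}\mid\tilde Y_l\big]&=\mathbb E\Big[e^{-H_lu_0}\prod_{j=1}^JG_j(f_j,z_j)^{X_{j,l}}\Bigm|\tilde Y_l\Big]\\
&=\mathbb E\big[e^{-H_lu_0}z_0^{\tilde X_l}\mid\tilde Y_l\big]=G_0(u_0,z_0).
\end{aligned}\tag{A.2}
$$
The second equality is the multinomial theorem again, and the third holds because $(H_l,\tilde X_l)\sim\pi_0$. Thus $a=\mathbb Ee^{-W_l}$ equals $F_0(G_0(u_0,z_0))$. A $\mathrm{Poisson}(\kappa_0)$ number of independent copies contributes $\mathbb Ea^\varphi=e^{-\kappa_0(1-a)}$, which is the second factor in (A.1).

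This proves item 1, and with it item 2. Item 3 holds because a sum of independent multinomial vectors with common probabilities $\mathbf p_j$ is multinomial. ∎

### A.2. Results in Section 4

**Proof of Theorem 4.1.** By Theorem 3.1 we may work with $(\mathbf B^*,\mathbf Z^*)$. First condition on the labelled list
$$D=\big(\tilde Y_l,(N^{(i)}_{j,l})_{i,j}\big)_{l\in[\varphi]}.$$

Given $\varphi=r$ and the tags $\tilde Y_l$, the pairs $\big(K_l,(N^{(i)}_{j,l})_{i,j}\big)$ are independent over $l$. By (3.3) and item 3 of Theorem 3.1, the $l$th pair equals $\big(\mathbf k,(n^{(i)}_{j,l})_{i,j}\big)$ with probability (4.2) multiplied by
$$\prod_{j=1}^Jn_{j,l}!\prod_{i=1}^{M_j}\frac{p_{i,j}^{\,n^{(i)}_{j,l}}}{n^{(i)}_{j,l}!}.$$
This factor does not involve $\mathbf k$, so Bayes' rule gives item 6. If the list records only the totals $N_{j,l}$, the factor is absent and the conclusion is the same.

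The list is a function of Steps 1 and 2. Steps 3 and 4 are specified by their conditional laws given those two steps, and these laws do not involve Step 2. Together with (3.2), they are items 1, 2, 3 and 5. Item 4 is Step 2, with or without conditioning on the sums $N^{(i)}_{j,l}$.

It remains to remove the labels. Since $F_0$ is non-atomic, the tags are almost surely distinct, and each carries a positive count. Sort the species by tag, using a fixed Borel linear order on $\Omega$. The sorted list and $\mathbf Z^*$ are then measurable functions of each other, and likewise for the sorted list of totals and the sum process. The description just obtained is symmetric in the labels, so after sorting it depends only on the sorted list. By the tower property it is the conditional law given $\mathbf Z^*$, or given the sum process. ∎

This completes the proof of the two theorems of [10]. The remaining proofs concern the supplementary statements.

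**Proof of Proposition 4.1.** We separate the jumps with uniform markers, as in [10]. Let $\mathbb L$ be Lebesgue measure on $[0,1]$. Realize the jumps of $B_j$ through a Poisson random measure with mean $\tau_j(s)\,ds\,B_0(dy)\,\mathbb L(dv)$, and place each jump and its counts at $(y,v)$. This gives (2.2) with $B_j\mid B_0\sim\mathrm{CRM}(\tau_j,B_0\otimes\mathbb L)$ on $\Omega\times[0,1]$, for $j\in[J]$.

Make three matching changes in the construction:

- place $S_{j,k,l}$ and $\tilde C^{(i)}_{j,k,l}$ at $(\tilde Y_l,U_{j,k,l})$, where the $U_{j,k,l}$ are independent uniform variables;
- replace $\hat\sigma_{j,l}\delta_{\tilde Y_l}$ by a $\mathrm{CRM}(\hat\tau_j,H_l\delta_{\tilde Y_l}\otimes\mathbb L)$, whose total mass $\hat\sigma_{j,l}$ still has law $\hat\eta_j(\cdot\mid H_l)$;
- draw $\hat B_j$ from $\mathrm{CRM}(\hat\tau_j,\hat B_0\otimes\mathbb L)$ for $j\in[J]$.

For $j\in[J]$, the functions $f_j$, $g_{i,j}$ and $z_j$ now depend on $(y,v)$. In the proof of Theorem 3.1, replace each of $\psi_j(f_j+\gamma_j(1-z_j))$, $\hat\psi_j(f_j)$ and $G_j(f_j,z_j)$ by its integral over $v$. Identity (3.1) is an affine relation among these three quantities, so it survives the integration. Hence (A.1) and (A.2) hold with these replacements, and the marked model and marked construction have the same law.

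In the marked model the markers are almost surely distinct. So the observed jumps of group $j$ sit exactly at the atoms of $\sum_iZ_j^{(i)}$, and their sizes and counts are the masses of $B_j$ and $Z_j^{(i)}$ there. All the variables in the proposition can therefore be read from the marked measures, up to order.

In the marked construction, the tags and markers are independent draws from non-atomic laws. Almost surely they are distinct, the measures of Step 4 put no mass at or above any tag, and no $(\tilde Y_l,U_{j,k,l})$ is an atom of the added CRMs. The same reading therefore returns the variables of Steps 1–4, up to order. Their law is unchanged by uniformly relabelling the species and the OTUs within each species and group. ∎

**Proof of Corollary 4.1.** By (2.3), (3.3) and $\gamma_0q_j=\kappa_j$,
$$w(\mathbf k)\,h_0(\lambda\mid x)=\frac{\tau_0(\lambda)}{\kappa_0}\prod_{j=1}^J\Big[e^{-\lambda\kappa_j}\frac{(\lambda\kappa_j)^{x_j}}{x_j!}\prod_{k=1}^{x_j}m_j(c_{j,k})\Big].$$
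Both this expression and the constraint in (4.2) factor over $j$. With items 2 and 3 of Theorem 4.1, this gives the independence. Substituting $\kappa_jm_j(c)=\gamma_j^c\psi_j^{(c)}(\gamma_j)/c!$ gives item 1.

The coefficient of $z^c$ in $G_j(u,z)$ is $m_j(c)\int e^{-us}h_j(s\mid c)\,ds$. Put $n=n_{j,l}$. Up to a factor free of $u$, the conditional Laplace transform of $\tilde\sigma_{j,l}$ is therefore the coefficient of $z^n$ in
$$e^{-\lambda\hat\psi_j(u)}\sum_{x\ge0}e^{-\lambda\kappa_j}\frac{(\lambda\kappa_jG_j(u,z))^x}{x!}=e^{-\lambda\psi_j(u+\gamma_j(1-z))}=\mathbb E\big[e^{-(u+\gamma_j)\sigma_j(\lambda)}e^{z\gamma_j\sigma_j(\lambda)}\big],$$
where the first equality is (3.1). That coefficient is $\frac{\gamma_j^n}{n!}\,\mathbb E\big[\sigma_j(\lambda)^ne^{-(u+\gamma_j)\sigma_j(\lambda)}\big]$, which proves item 2. ∎
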